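# Phase Retrieval of Nonnegative Images without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fannjiang and Liao observed numerically that, under random phase illumination, a nonnegative image can be phased from as many Fourier magnitudes as it has pixels. This paper proves a form of that observation and identifies its limit. An explicit iteration, using $O(n\log n)$ operations, reconstructs any large nonnegative image of bounded peak brightness from one diffraction pattern with oversampling ratio $\sigma=1$. The relative error is at most $10^{-3}$ with high probability, with no support constraint, sparsity or statistical model of the image. If the image has dark pixels, in a mild quantitative sense, the error decays geometrically below any prescribed level. Without dark pixels, no stable method can reach arbitrary accuracy for all images.

## 1. Introduction

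In Fourier phase retrieval an image must be found from the magnitudes of its Fourier transform. The usual remedy for the missing phases is to collect redundant data. The redundancy is measured by the oversampling ratio $\sigma$, the number of magnitudes divided by the number of unknown pixels [2]. For real images a dimension count requires $\sigma\ge1$.

Let $\mathcal N=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$, $d\geq 1$, be a grid of $n$ pixels, and let $\Phi$ be the unitary discrete Fourier transform on it. Random phase illumination (RPI) multiplies the image $f$ by a known mask $\Lambda=\operatorname{diag}(\lambda(j))$. We take the $\lambda(j)$ to be i.i.d., of modulus one, with $\mathbb E\lambda=\mathbb E\lambda^2=0$. Uniform phases qualify, and so do three or four equally spaced phases. The data at $\sigma=1$ are
$$Y=|\Phi\Lambda f| .$$

Fannjiang and Liao [1] reconstructed two nonnegative test images, each with a dark border, from such data. They concluded that $\sigma=1$ suffices for nonnegative images. The existing theory needs much more data. With one mask, uniqueness [3] and local convergence of projection algorithms [4, 5] are known at $\sigma\approx2^d$. Global guarantees for efficient algorithms began with polylogarithmically many masks [6] and now need $O(\log n)$ masks [7, 8]. Recent single-pattern reconstructions with learned priors [9] are numerical and experimental. We know of no guarantee for general nonnegative images at $\sigma=1$.

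The mechanism behind our result is a competition between two half-steps. At $\sigma=1$, each half-step of our iteration nearly preserves the signal-to-noise ratio $\gamma$. Fitting the data lowers $\gamma$ by about $\frac12\log\gamma$, because of the frequencies where $Y$ is small. Positivity raises $\gamma$ by almost $9$, whatever the image. The iteration therefore advances until $\gamma$ exceeds $10^6$. Dark pixels add a gain proportional to $\gamma$, and then it never stops.

The iteration belongs to the family of orthogonal, or vector, approximate message passing [10, 11], whose behavior in phase retrieval with unitarily invariant matrices was studied in [12]. Universality theorems [13, 14, 15] carry such analyses over to structured matrices in settings where these act like fully random ones. An arbitrary fixed image is different: its diffraction pattern is correlated, and the reconstruction noise varies from pixel to pixel. We handle this with a filter that is divergence-free at every pixel separately, and with a Gaussian limit theorem for correlated fields. The latter draws on the polynomial expansions of [13, 16] and the contraction method of [17]. The positivity gain is related to second-order minimax estimation of a restricted mean [18]. The lower bound adapts the area argument of coding theory [19].

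Section 2 states the results, Section 3 describes the algorithm, and Section 4 proves its convergence. Section 5 concludes. The limit theorem and the lower bound are proved in the appendices.

Throughout, $\langle x\rangle$ is the average of an array and $\|x\|^2=\langle|x|^2\rangle$. Thus $\|Y\|=\|f\|$. Scalar functions act entrywise. The letters $N$ and $\xi$ denote standard real and circular complex Gaussian variables, with $\mathbb E|\xi|^2=1$.

## 2. Recovery

Let $\mathcal F_M$ be the set of nonzero images with $0\le f\le M\|f\|$. Some bound on the peak is needed, since all images consisting of one unit pixel give the same data.

*Data of noise level $\delta$* means any random array $\tilde Y\ge0$ with $\|\tilde Y-Y\|\le\delta\|Y\|$. The noise may depend on the mask. The algorithm of Section 3 produces estimates $f_0,f_1,\dots$ at a cost of four FFTs each. Its parameters are a schedule of filters and a threshold $\vartheta$.

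**Theorem 1.** *For each $M\geq1$ there are a schedule of length $T=O(1+\log M)$ and a threshold $\vartheta$ with the following property. For every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that, for every grid with $n\ge n_0$, every $f\in\mathcal F_M$ and all data of noise level $\delta$,*
$$\|f_T-f\|\le10^{-3}\|f\|$$
*with probability at least $1-\varepsilon$.*

To measure how loose the support is, draw two independent pixels $j,j'$ with probabilities proportional to $f^2$. Define the *darkness* of $f$ by
$$\mathcal D(f)=\min_{l\in\mathcal N}\ \mathbb P\{f(j+j'-l)=0\}.$$
By Cauchy–Schwarz, $j+j'$ takes each value with probability at least $(2-\langle f^4\rangle/\|f\|^4)/n$. For example, $\mathcal D(f)\ge10^{-3}$ whenever $1\%$ of the pixels vanish and $\langle f^4\rangle\le1.9\|f\|^4$. The algorithm is not told where the dark pixels are.

**Theorem 2.** *Fix $M$ and $k$, and prolong the schedule by $k$ further uses of its last filter. For a suitable $\vartheta=\vartheta(M,k)$, the statement of Theorem 1 holds for all $f\in\mathcal F_M$ with $\mathcal D(f)\ge10^{-3}$, with the conclusion*
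$$\|f_{T+k}-f\|\le10^{-3}\big(1-\mathcal D(f)/30\big)^k\,\|f\|.$$

The error floor in Theorem 1 cannot be removed by a better algorithm.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\delta>0$, all sufficiently large $n$ and every reconstruction rule $\hat f(\tilde Y,\lambda)$, there are an image with $\frac12\le f\le\frac32$ and data of noise level $\delta$ such that $\|\hat f-f\|\ge\varepsilon_0\|f\|$ with probability at least $\varepsilon_0$.*

Theorem 3 also shows that darkness cannot be replaced in Theorem 2 by the fraction of zero pixels. Place the images of Theorem 3 on a subgroup of index two. Half of the pixels then vanish, but the data only repeat those of the smaller grid.

## 3. Phasing Algorithm

We scale the data so that $\|\tilde Y\|=1$, and in the analysis we assume $\|f\|=1$.

### 3.1. Frequency-domain step

For $0<q<1$ put $\tau=1-q$ and $\gamma=q/\tau$. Let $P$ be circular Gaussian with variance $q$, and let $Z=P+\sqrt\tau\,\xi$ with $\xi$ independent of $P$. Define
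$$\hat\xi=\mathbb E[\xi\mid P,|Z|],\qquad \kappa(\gamma)=\mathbb E|\hat\xi|^2 .$$
Given $P$ and $|Z|$, the phase of $Z$ has a von Mises law. With the Bessel ratio $R=I_1/I_0$, set
$$g_q(y,p)=p+\frac1\kappa\Big(y\,\frac p{|p|}\,R\Big(\frac{2y|p|}\tau\Big)-p\Big).$$
This function is continuous and grows linearly. Its error is
$$W=g_q(|Z|,P)-Z=\sqrt\tau\,(\hat\xi/\kappa-\xi),\qquad \mathbb E|W|^2=\tau(1/\kappa-1).\tag{1}$$
We have $\mathbb EW\bar P=\mathbb EW\bar\xi=0$. Also, a common phase rotation of $Z$ and $P$ rotates $W$. Hence $W$ is odd in $(Z,P)$ and orthogonal to all real-affine functions of $(Z,P)$.

### 3.2. Object-domain step

A *filter* is one of the six pairs $(a,c)$ in Table 1. Put
$$h_0(x)=\begin{cases}a/(x+c),&x\ge0,\\ a/c-x,&x<0,\end{cases}\qquad h(x)=10^{3}\int_0^{10^{-3}}h_0(x+t)\,dt .$$
The function $h$ is positive, convex and $C^1$, with $-1\le h'\le0$. For a local noise variance $s>0$ define
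$$\eta(x+iy,s)=x+\sqrt s\,h(x/\sqrt s)-iy\big(1+h'(x/\sqrt s)\big).$$
This has the form $\phi(x)-iy\phi'(x)$. Gaussian integration by parts therefore gives
$$\mathbb E\big[\eta(f+\sqrt v\,\xi,s)\,\bar\xi\,\big]=0\qquad\text{for every real }f\text{ and every }v\geq0.\tag{2}$$
No average over pixel values is taken in (2). This is what allows an arbitrary image.

The first two moments of $\eta(f+\sqrt v\xi,s)$ extend continuously to $f,v,s\ge0$, with $\eta(r,0)=\bar r\,\mathbf 1_{\Re r>0}$.

### 3.3. The iteration and its Gaussian model

For a real array $x$, define $\mathcal S_\vartheta[x]$ as follows. Reduce the modulus of each Fourier coefficient $\langle x\bar\chi\rangle$ by $\vartheta$, stopping at zero; here $\chi$ runs over the characters of $\mathcal N$. Then resum the series and take the entrywise maximum with $\vartheta$.

Start from an array $u_0$ of independent uniform variables on $[0,1]$. For $t=0,1,\dots$ compute
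$$\begin{aligned}
\hat q&=2-4\,\big\langle|\Phi\Lambda u_t|^2e^{-\tilde Y^2}\big\rangle/\|u_t\|^2, & f_t&=\sqrt{\hat q}\;u_t/\|u_t\|,\\
r&=\Lambda^{-1}\Phi^{-1}g_{\hat q}(\tilde Y,\Phi\Lambda f_t), & u_{t+1}&=\eta\big(r,\mathcal S_\vartheta[(\Im r)^2]\big).
\end{aligned}\tag{3}$$
The algorithm reports failure if $\hat q$ is undefined or lies outside $(0,1)$.

We compare (3) with the following model. Its state is an array $U$ of independent random variables with real means, independent of the mask. Initially $U=u_0$. Set
$$q=\frac{\langle f\,\mathbb EU\rangle^2}{\mathbb E\|U\|^2},\qquad \tau=1-q=\min_{\alpha\in\mathbb R}\mathbb E\|\alpha U-f\|^2 ,$$
and let $\alpha$ be the minimizer. Let $(Z,P)$ be the circular Gaussian field with the covariance of $(\Phi\Lambda f,\alpha\Phi\Lambda U)$. It is stationary, and at each frequency it has the law of Section 3.1. Define $W$ by (1), and put
$$v(j)=\mathbb E|\Phi^{-1}W(j)|^2,\qquad s=\mathcal S_\vartheta[v/2],\qquad U'=\eta(f+\sqrt v\,\xi,s),\tag{4}$$
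with fresh independent Gaussians $\xi(j)$. The next state is $U'$. Write $\tau_t,\gamma_t$ for the values at step $t$.

**Lemma 1.** *At step $t$ we have $q,\tau\ge1/C$, $\max v\le C$ and $\max|s-v/2|\le C\vartheta^{1/3}$, for all $\vartheta\le1$. The constant $C$ depends only on $M$ and $t$.*

*Proof.* Initially $q=\frac34\langle f\rangle^2\in[\frac3{4M^2},\frac34]$. Suppose that $q$ and $\tau$ are bounded below and that $\mathbb E|U(j)|^2$ is bounded.

Let $\varrho(k)$ be the largest canonical correlation between $(Z,P)(0)$ and $(Z,P)(k)$. Parseval's identity gives $\sum_k\varrho(k)^2\le C$. The Wiener chaos expansion of $W$ starts at order three, so $|\mathbb EW(k)\overline{W(0)}|\le C\varrho(k)^3$; see [20]. These covariances are the Fourier coefficients of $v$. The sum of their moduli to the power $2/3$ is thus bounded, which bounds both $v$ and the thresholding error.

Next, $\mathbb EU'\ge f$ and $\mathbb E|U'(j)|^2\le C$, so the new $q$ is bounded below. Finally $\langle v\rangle\ge\tau$, because $\hat\xi$ is a real multiple of $P$ and hence $\kappa\le\frac12$. So $v\ge\tau/2$ on a fixed fraction of the pixels. There the variance of $U'$ is bounded below by compactness, and this bounds the new $\tau$ below. ∎

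**Proposition 1.** *Fix $M$, $\vartheta$, $t$ and a schedule. Along any sequence of grids with $n\to\infty$, images in $\mathcal F_M$, and data whose noise level tends to zero, $\|f_t-f\|^2-\tau_t\to0$ in probability.*

The proof is in Appendix A.

## 4. Convergence

Let $\tau'$ and $\gamma'$ be the next values of $\tau$ and $\gamma$ when $s$ is replaced by $v/2$ in (4). By Lemma 1 and continuity,
$$\tau_{t+1}-\tau'\to0\quad\text{as }\vartheta\to0,\text{ uniformly in }n\text{ and }f\in\mathcal F_M.\tag{5}$$
Put $\Gamma=1/\langle v\rangle$. We bound $\Gamma$ in terms of $\gamma$, and then $\gamma'$ in terms of $\Gamma$.

### 4.1. Loss in the frequency domain

The variable $\mu=|P|^2/\tau$ is exponential with mean $\gamma$. After rotation and scaling, $Z$ becomes $z=\sqrt\mu+\xi$. For fixed $\mu$ let $\ell(\mu)=2\,\mathbb E\operatorname{Var}(\Re z\mid|z|)$. Then $\kappa=\frac12(1-\mathbb E\ell(\mu))$. With
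$$S(\gamma)=2\int_0^\infty\ell(\mu)e^{-\mu/\gamma}d\mu$$
we obtain from (1)
$$\kappa=\frac12-\frac S{4\gamma},\qquad\langle v\rangle=\tau(1+\mathcal E),\qquad\mathcal E=\frac{2S}{2\gamma-S}.\tag{6}$$

**Lemma 2.** $\displaystyle \ell(\mu)\le\bar\ell(\mu):=\min\Big\{\frac1{1+2\mu},\ \frac{0.35}\mu,\ \frac1{4\mu}+\frac{0.6}{\mu^2}\Big\}.$

*Proof.* The variable $|z|^2$ has variance $1+2\mu$, and its covariance with $\Re z$ is $\sqrt\mu$. Linear regression gives the first bound.

For the others, put $H=xR(x)$ and $V=x^2R'(x)=x^2-H-H^2$. The von Mises law gives
$$\ell(\mu)=\frac{\mathbb EV(2\sqrt\mu\,|z|)}{2\mu},\tag{7}$$
and differentiation gives
$$xH'=H+V,\qquad xV'=V+H-2HV.$$
At a critical point of $V$ we have $(2H-1)(2V-1)=1$. This forces $V>\frac12$ and then $V''<0$.

At $x=2.4$ one has $H=1.8088\ldots$ and $V=0.6794\ldots$, so $V'>0$ there. Hence $V$ increases on $(0,2.4]$. For $x\geq2.4$, the equality $V=0.7$ would give $xV'=0.7-0.4H<0$. Thus $V\le0.7$ everywhere, which is the second bound.

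It follows that $V\le\frac12+0.6/x$ for $x\le3$. At a point $x\ge3$ of equality we would have
$$xV'=\tfrac12+0.6/x-1.2R<-0.6/x,$$
since $R\ge R(2.4)>0.75$. So the inequality holds for all $x$. Finally, integration by parts gives
$$\mathbb E|z|^{-1}=2\,\mathbb E\big[\bar\xi\,(z/|z|-1)\big]\le4/\sqrt\mu,$$
because $|z/|z|-1|\le2|\xi|/\sqrt\mu$. Substituting in (7) gives the third bound. ∎

### 4.2. Gain from positivity

**Table 1.** The filters. Here $A=(1+a/2)^2$ and $B\ge a^2/(2\Delta_*)-a^2/4$.

| filter | $a$ | $c$ | $\Delta_*$ | $A$ | $B$ |
|---|---|---|---|---|---|
| 1 | 1 | 2.15 | 0.59 | 2.25 | 0.6 |
| 2 | 1.5 | 2.65 | 0.48 | 3.0625 | 1.8 |
| 3 | 2 | 3.1 | 0.36 | 4 | 4.6 |
| 4 | 3 | 4 | 0.15 | 6.25 | 28 |
| 5 | 3.5 | 4.5 | 0.056 | 7.5625 | 107 |
| 6 | 3.9 | 8 | 0.0023 | 8.7025 | 3310 |

In every row, $\Delta_0=\Delta_*/0.999$ satisfies
$$\Delta_0\le\frac{a(4-a)}{c^2}-\frac{a^2}{c^4},\qquad\Delta_0\Big(1+\frac{1.6}c\Big)\le2-\frac{1.6a}c-\frac{a^2}{c^2}.\tag{8}$$

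**Lemma 3.** *For every $f\ge0$ with $\|f\|=1$ and every noise profile $v$,*
$$1+\gamma'\ge\Gamma+\frac{A\Gamma}{\Gamma+B},\qquad\gamma'\ge\min\Big\{\frac\Gamma{1-\Delta_*/2},\ \frac a{\Delta_*}\Big\}.\tag{9}$$

*Proof.* Consider first one pixel with value $f\ge0$ and $s=v/2=1$. Put $x=f+N$. Integration by parts gives $\mathbb E|\eta-f|^2=2-\Delta(f)$ and $f\,\mathbb E(\eta-f)=b(f)$, where
$$\Delta(f)=-\mathbb E\,(h^2+4h'+h'^2)(x),\qquad b(f)=f\,\mathbb Eh(x).$$
Let $c'=c+10^{-3}$ and $\theta=c'/(f+c')$. We claim that
$$b(f)\ge a(1-\theta),\qquad\Delta(f)\ge\Delta_*\theta^2.\tag{10}$$

The first inequality follows from Jensen's inequality. For the second, compare $Q=-(h_0^2+4h_0'+h_0'^2)$ with the convex function
$$Q_0(x)=\begin{cases}\Delta_0c^2/(x+c)^2,&x\ge0,\\ \Delta_0(1+2|x|/c),&x<0.\end{cases}$$
For $x>0$ we have $Q\ge Q_0$ by the first part of (8). For $x<0$ we have $Q=3-(a/c+|x|)^2$, so $Q-Q_0$ decreases in $|x|$. Since $f\ge0$, the law of $|x|$ given $x<0$ is stochastically smaller than that of $|N|$. As $\mathbb E|N|<0.8$, the second part of (8) gives $\mathbb E[Q-Q_0\mid x<0]\ge0$. Therefore $\mathbb EQ(x)\ge \mathbb EQ_0(x)\ge Q_0(f)$.

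Now $\Delta$ is a concave functional of $h$, and $h$ is an average of translates of $h_0$. Hence $\Delta(f)\ge Q_0(f+10^{-3})\ge\Delta_*\theta^2$, proving (10).

For the whole image, let $\bar\Delta$ and $\bar b$ be the averages of $\Delta$ and $b$ at the points $f(j)/\sqrt{v(j)/2}$, weighted by $v(j)$. For any $\nu\ge0$,
$$\tau'\le\mathbb E\Big\|\frac{U'}{1+\nu}-f\Big\|^2=\frac{\nu^2+(1-\bar\Delta/2-\nu\bar b)/\Gamma}{(1+\nu)^2}.\tag{11}$$
By (10), $\Delta+2\nu b\ge2\nu a-\nu^2a^2/\Delta_*$. Thus
$$\Gamma\tau'\le\frac{(1-a\nu/2)^2+(\Gamma+B)\nu^2}{(1+\nu)^2}.$$
The minimum over $\nu\geq0$ is $(1+A/(\Gamma+B))^{-1}$, which gives the first bound in (9).

If $\nu\ge\Delta_*/a$, then (10) gives $\Delta+2\nu b\ge\Delta_*$. Taking $\nu=\max\{(1-\Delta_*/2)/\Gamma,\ \Delta_*/a\}$ in (11) yields $\tau'\le\nu/(1+\nu)$, which is the second bound. ∎

### 4.3. Numerical comparison and proof of Theorem 1

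*The range $\gamma\le1.6$.* Put $w=1/(1+2\mu/\gamma)$. By Lemma 2 and Cauchy–Schwarz,
$$\kappa\ge\mathbb E\frac\mu{1+2\mu}\ge\frac{(\mathbb E\mu w)^2}{\mathbb E\mu(1+2\mu)w^2}\ge\frac\gamma{1.33+2.39\gamma}.$$
The moments here reduce to $\mathbb Ew=0.461455\ldots$ and $\mathbb Ew^2=(1-\mathbb Ew)/2$. Hence $\Gamma=(1+\gamma)\kappa/(1-\kappa)\ge\gamma/1.39$. With filter 1, Lemma 3 gives
$$\gamma'\ge\min\{1.02\gamma,\ 1.69\}.\tag{12}$$

*The range $1.6\le\gamma\le10^6$.* Define $\bar S\ge S$ and $\bar{\mathcal E}\ge\mathcal E$ using $\bar\ell$ in place of $\ell$. The three pieces of $\bar\ell$ meet at $\mu=7/6$ and $\mu=6$. In terms of the exponential integrals $E_1,E_2$,
$$\bar S=e^{1/(2\gamma)}\Big[E_1\big(\tfrac1{2\gamma}\big)-E_1\big(\tfrac5{3\gamma}\big)\Big]+0.7E_1\big(\tfrac7{6\gamma}\big)-0.2\Big[E_1\big(\tfrac6\gamma\big)-E_2\big(\tfrac6\gamma\big)\Big].$$
One also has $\bar S\le\frac12\log\gamma+1.366+3/\gamma$.

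Since $\bar\ell$ decreases, $\bar{\mathcal E}$ decreases in $\gamma$, and the lower bound $\underline\Gamma=(1+\gamma)/(1+\bar{\mathcal E})$ for $\Gamma$ increases. Insert $\underline\Gamma$ in the first bound of (9). The resulting lower bound for $\gamma'$ exceeds $\gamma$ exactly when
$$L+B\bar{\mathcal E}<A,\qquad\text{where } L=1+\gamma-\underline\Gamma=\frac{2(1+\gamma)\bar S}{2\gamma+\bar S}.\tag{13}$$

The function $L$ increases for $\gamma\ge1$. Indeed, $L'\geq0$ is equivalent to $(1+\gamma)\gamma\bar S'\ge\bar S-\bar S^2/2$. The right side is at most $\frac12$. The left side is at least $\frac12$, because $\gamma\bar S'=\mathbb E[2\mu\bar\ell(\mu)]\ge\frac12e^{-1/(2\gamma)}$.

On an interval it therefore suffices to test (13) with $L$ at the right end and $\bar{\mathcal E}$ at the left end. Table 2 does so, starting from $\bar S(1.6)\le1.17$.

**Table 2.** Verification of (13). The second and fourth columns are upper bounds.

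| interval | $\bar S$ at right end | filter | $L+B\bar{\mathcal E}$ | $A$ |
|---|---|---|---|---|
| $[1.6,\,2.4]$ | 1.41 | 1 | 2.24 | 2.25 |
| $[2.4,\,3.7]$ | 1.68 | 1 | 2.24 | 2.25 |
| $[3.7,\,6]$ | 1.98 | 2 | 3.05 | 3.0625 |
| $[6,\,10]$ | 2.30 | 2 | 2.99 | 3.0625 |
| $[10,\,20]$ | 2.72 | 3 | 3.87 | 4 |
| $[20,\,50]$ | 3.25 | 3 | 3.89 | 4 |
| $[50,\,300]$ | 4.23 | 4 | 6.10 | 6.25 |
| $[300,\,10^4]$ | 5.98 | 5 | 7.50 | 7.5625 |
| $[10^4,\,10^5]$ | 7.13 | 5 | 7.20 | 7.5625 |
| $[10^5,\,10^6]$ | 8.28 | 6 | 8.52 | 8.7025 |

Each filter thus gives a lower bound for $\gamma'$ that is continuous and increasing in $\gamma$. On the filter's intervals, this bound exceeds $\gamma$ by a fixed amount.

Use filter 1 for $O(1+\log M)$ steps, which by (12) brings $\gamma$ past $1.6$. Then use filters $1,\dots,6$ in turn, each for a sufficiently large absolute number of steps. By (5), a small enough $\vartheta$ preserves half of every guaranteed increase. Hence $\gamma_T\ge10^6$, that is, $\tau_T\le1/(10^6+1)$.

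If the theorem failed for some $\varepsilon$, there would be a sequence of counterexamples with $n\to\infty$ and $\delta\to0$. This contradicts Proposition 1. ∎

### 4.4. Loose support and proof of Theorem 2

Let $\gamma\ge10^6$ and $\mathcal D=\mathcal D(f)\geq10^{-3}$. Then $\tau\le10^{-6}$ and $\mathcal E\le9\cdot10^{-6}$. We show that a fixed share of the noise falls on the dark pixels.

Write $e^{i\phi}=P/|P|$. Since $\hat\xi$ is a real multiple of $e^{i\phi}$, it is also the conditional mean of $W_0=e^{2i\phi}\bar\xi$ given $P$ and $|Z|$. By (1), $\mathbb EW\overline{W_0}=\sqrt\tau$, and so
$$\mathbb E|W-\sqrt\tau\,W_0|^2=\tau\mathcal E.\tag{14}$$

The third chaos component of $W_0$ is $P^2\bar\xi/(2q)$. Its covariance function is $\frac12c_P^2\,\overline{c_\xi}$, where $c_P$ and $c_\xi$ are the correlation functions of the stationary fields $P$ and $\xi$. Its spectral measure is therefore half the law of $j+j'-l$, where $j,j',l$ are independent and $j,j'$ have probabilities $\rho'\propto\mathbb E|U|^2$. Different chaos components are uncorrelated at all lags, so their spectral measures add.

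Let $\rho=f^2/n$. Then $\sum\sqrt{\rho\rho'}\ge\sqrt q$, so $\sqrt{\rho\otimes\rho}$ and $\sqrt{\rho'\otimes\rho'}$ are at Euclidean distance at most $\sqrt{2\tau}$. The spectral measure of $W_0$ thus gives the dark set mass at least $(\sqrt{\mathcal D/2}-\sqrt\tau)^2$. With (14),
$$\langle v\,\mathbf 1_{f=0}\rangle\ge\tau\big(\sqrt{\mathcal D/2}-\sqrt\tau-\sqrt{\mathcal E}\big)^2\ge0.336\,\mathcal D\,\tau .$$

For filter 6, keeping only the event $x<0$ in the proof of Lemma 3 gives
$$\Delta(0)\ge0.499\,(2-1.6a/c-a^2/c^2)>0.48.$$
Since $\Delta\ge0$ everywhere, (11) with $\nu=0$ yields
$$\tau'\le\tau(1+\mathcal E)-0.24\cdot0.336\,\mathcal D\,\tau\le(1-0.07\,\mathcal D)\,\tau.$$
Now $1-0.07\mathcal D<(1-\mathcal D/30)^2$, with a uniform margin. Iterate $k$ times and conclude as before from (5) and Proposition 1. ∎

## 5. Conclusion

Under RPI, positivity can take the place of oversampling. One pattern with $n$ magnitudes yields a nonnegative image of $n$ pixels to within $0.1\%$, in $O(n\log n)$ operations and at a noise level independent of $n$. Arbitrary accuracy needs more than positivity. A loose support, regarded in [1] as a difficulty, supplies what is missing.

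The results are asymptotic. We have not estimated $n_0$ or $\delta$, and the constant in the iteration count is large. We do not prove exact uniqueness at finite $n$, or convergence of the error reduction and hybrid input-output algorithms used in [1]. Theorem 3 allows arbitrarily small noise but does not address exactly noiseless data.

# Appendices

## A. Proof of Proposition 1

The pixels and the frequencies form two *sides*, each a copy of $\mathcal N$. Every site $j$ carries a random vector $\omega_j$. These vectors are independent and square integrable, with a law that depends only on the side. Constants do not depend on $n$ or on the sites. The unnormalized Euclidean norm of a tensor is written $|K|$. Every statement about $\Phi$ also holds for $\Phi^{-1}$.

### A.1. Flat fields

A *kernel* $K$ is a tensor with a fixed number $m\ge1$ of slots. Slot $s$ ranges over one side and is labelled by a fixed bounded real function $b_s(\omega)$ of mean zero. Put
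$$I(K)=\sum_{i_1,\dots,i_m\text{ distinct}}K(i_1,\dots,i_m)\prod_sb_s(\omega_{i_s}).$$
Then $\mathbb EI(K)=0$ and $\mathbb E|I(K)|^2\le C|K|^2$. A family $(K_j)$ indexed by one side is *flat* if:

- **(F1)** $|\sum_jc_jK_j|\le C|c|$ for all $c$.
- **(F2)** The entries of $K_j$ are $O(n^{-1/2})$. So is the operator norm of each matrix obtained by dividing its slots into nonempty sets of rows and columns.

By (F2), fixing one or more indices of a flat kernel leaves a tensor of norm $O(n^{-1/2})$. We may assume that flat kernels vanish when two indices coincide. Indeed, $\mathbf 1_{i=i'}$ is the average of $\epsilon_i\epsilon_{i'}$ over random signs, so deleting a diagonal preserves (F1) and (F2).

A *flat field* is a vector-valued field whose components are sums of a fixed number of fields $j\mapsto I(K_j)$ with flat families. Real and imaginary parts are treated as separate components.

A *product* is a family $T_j=K^1_j\otimes\dots\otimes K^r_j$ of flat factors, except that one factor may be the one-slot *site kernel* $\delta_j$, which satisfies (F1). Call the product *nonlinear* if $r\ge2$ or $T_j=\delta_j$.

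**Lemma 4.** *(i) View a product as a matrix with at least one row slot. Then $\|\sum_jT_jT_j^*\|_{\rm op}\le C$.*

*(ii) If $T$ is nonlinear and the $a_j$ are bounded, then $k\mapsto\sum_j\Phi_{kj}a_jT_j$ is flat.*

*Proof.* (i) For one factor this is (F1) if all slots are rows, and it follows from (F2) otherwise. In general, apply this to a factor with a row slot and bound the other factors by their norms.

(ii) Property (F1) follows from (i) and unitarity. Property (F2) is clear for $T_j=\delta_j$. If $r\ge2$, any division into rows and columns allows us to group the factors as $T_j=A_j\otimes B_j$, where $A_j$ has a row slot and $B_j$ has a column slot. By the operator Cauchy–Schwarz inequality, the norm of the sum is at most
$$Cn^{-1/2}\Big\|\sum_jA_jA_j^*\Big\|_{\rm op}^{1/2}\Big\|\sum_jB_j^*B_j\Big\|_{\rm op}^{1/2}.$$
Now use (i). ∎

For real flat kernels, let $G(K)$ be centered Gaussian variables with the same covariances as the $I(K)$, independent of $\omega$. For a product, let $G(T_j)$ be the Wick product of the $G(K_j^a)$ over its flat factors, multiplied by $b(\omega_j)$ if there is a site factor with label $b$.

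For centered fields $X,X'$, let $\mathsf d(X,X')^2$ be the minimum of $\mathbb E\|G-G'\|^2$ over jointly Gaussian centered fields $G,G'$ having the covariances of $X$ and $X'$ respectively. This is the Bures–Wasserstein distance between the covariances. It is invariant under $\Phi$, and $\mathsf d^2\le\mathbb E\|X-X'\|^2$. By the Powers–Størmer inequality, $n\,\mathsf d^2$ is at most the trace norm of the difference of the covariances.

**Lemma 5.** *(i) Every fixed joint moment of variables $I(T_j)$, at arbitrary sites, equals that of the corresponding $G(T_j)$ up to $O(n^{-1/2})$.*

*(ii) For finitely many nonlinear products $T^\nu$ and bounded coefficients $a_j^\nu$, the fields $\sum_\nu a_j^\nu I(T_j^\nu)$ and $\sum_\nu a_j^\nu G(T_j^\nu)$ are at distance $\mathsf d=o(1)$.*

*Proof.* (i) Expand the moment and sort the index tuples by the partition $\pi$ of the slots into classes of equal indices. The expectation of the product of labels depends only on $\pi$, and it vanishes if $\pi$ has a singleton.

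By Möbius inversion, the sum over tuples of pattern $\pi$ is a combination of sums $\Sigma(\pi')$, with $\pi'$ equal to or coarser than $\pi$, in which different classes need not have distinct indices. The coefficient of $\Sigma(\pi)$ is one. In a nonzero $\Sigma(\pi')$, each index occurs in at least two factors. Repeated use of Cauchy–Schwarz bounds any such sum by the product of the norms of its factors.

Suppose a flat factor $K$ shares an index with another factor $K'$. Merge the two, summing over the indices that occur in no third factor. The merged tensor has norm $O(n^{-1/2})$ in each of these cases:

- $K'$ is a site kernel, or a shared index also occurs in a third factor. Use the bound for $K$ with an index fixed.
- All shared indices are summed, and one of the two flat factors has a further slot. Use its operator norm.

So, up to $O(n^{-1/2})$, only those $\pi'$ remain that join the flat factors in pairs, slot by slot. For these $\pi=\pi'$, because $\pi$ has no singletons and the classes of the site slots are dictated by the sites. Paired factors must then come from different variables $I(T_j)$. Summing over the slot bijections of a pair gives its covariance. The result is the diagram formula for Wick products [20].

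(ii) Terms $T_j=\delta_j$ are the same in both fields and are uncorrelated with the other terms, so we discard them.

The covariance of $I(T_j)$ and $I(T'_l)$ is a weighted sum, over slot bijections $\Pi$, of the contractions $M^\Pi_{jl}$ of $T_j$ with $T'_l$, with diagonals deleted. Without the deletion the same formula still defines a Gram matrix, that of the symmetrized tensors. The diagonals have norm $O(n^{-1/2})$, so restoring them changes $\mathsf d$ by $o(1)$.

The bijections that map factors onto factors, and site kernel to site kernel, give exactly the covariance of $G(T_j)$ and $G(T'_l)$. We show that $\sum_{j,l}|M^\Pi_{jl}|^2\le C$ for every other $\Pi$. The trace norm of $M^\Pi$ is then $O(\sqrt n)$, which suffices.

Suppose a factor $K_j^1$ meets two factors of $T'_l$. Group the latter as $T_l'=A_l\otimes B_l$ so that $K^1_j$ meets both groups. Take a second factor $K_j^2$.

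- If $K_j^2$ also meets both groups, (F2) gives $|M_{jl}^\Pi|\le C/n$.
- Otherwise $K_j^2$ lies within one group, say $A_l$. Then $|M_{jl}^\Pi|$ is at most $Cn^{-1/2}$ times the norm of the contraction of $K_j^2$ with $A_l$. The squares of these norms have a bounded sum over $l$, by Lemma 4(i).

In both cases $\sum_l|M^\Pi_{jl}|^2\le C/n$. The case in which a factor of $T'_l$ is split is symmetric.

Finally, suppose that factors map onto factors but a site kernel is matched with a flat one. That pair contributes $O(n^{-1/2})$. Any other pair is square summable in $l$, by (F1). ∎

### A.2. Passage through the Fourier transform

Let $G$ be a centered Gaussian field with bounded variances, independent of $\omega$. Write $X\rightsquigarrow G$ if for every $\epsilon>0$ there is a flat field $X'$ with
$$\limsup_{n\to\infty}\ \big[\mathbb E\min(1,\|X-X'\|)+\mathsf d(X',G)\big]\le\epsilon.$$
Let $\theta_j$ be deterministic parameters in a compact set. We abbreviate the field $\psi(X_j,\omega_j,\theta_j)$ to $\psi(X)$.

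**Lemma 6.** *Suppose $X\rightsquigarrow G$.*

*(a) If $\varphi$ is continuous with at most quadratic growth, then $\max_\chi|\langle\bar\chi\,(\varphi(X)-\mathbb E\varphi(G))\rangle|\to0$ in probability.*

*(b) Let $\psi$ be continuous with at most linear growth. Suppose each $\psi(G_j,\omega_j,\theta_j)$ is orthogonal to all real-affine functions of $G_j$. Then $\Phi\psi(X)\rightsquigarrow G^+$, where $G^+$ is Gaussian with the covariance of $\Phi\psi(G)$.*

*Both conclusions survive perturbations of $X$ and $\theta$ whose norms tend to zero in probability, provided $\theta$ stays in a compact set.*

*Proof.* Flat fields have bounded moments, by Lemma 5(i). Hence $\|X\mathbf 1_{|X|>\rho}\|\to0$ in probability as $n\to\infty$ and then $\rho\to\infty$. The same holds for $G$ and $\omega$. Also, with $x$ standing for all arguments of $\psi$, for any $\epsilon>0$ and $\rho\ge1$,
$$|\psi(x)-\psi(x')|\le\epsilon+C_{\epsilon,\rho}|x-x'|+C|x|\mathbf 1_{|x|>\rho}.\tag{15}$$
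So small changes of the arguments cause small changes of $\psi(X)$ and $\psi(G)$, uniformly for large $n$. Together with truncation of $\varphi$, this proves the last assertion.

(a) By these remarks we may assume that $\varphi$ is bounded and uniformly continuous, that $X$ is flat, and that $G$ has the covariance of $X$. Put $e=\varphi(X)-\mathbb E\varphi(G)$. Then
$$\sum_\chi|\langle\bar\chi e\rangle|^4=n^{-3}\sum_{j_1+j_2=j_3+j_4}e_{j_1}e_{j_2}\bar e_{j_3}\bar e_{j_4}.$$
By (F1), the covariance of $X$ has bounded operator norm. So in all but a vanishing fraction of these quadruples, the sites are distinct and their mutual covariances are $o(1)$. By Lemma 5(i) and the method of moments, the four factors are then asymptotically independent and centered. The expectation of the sum therefore tends to zero.

(b) Choose $X'$ for a small $\epsilon$, and let $G'$ be its Gaussian version, optimally coupled to $G$. By (15), $\psi(X')$ is close to $\psi(X)$ and $\psi(G')$ is close to $\psi(G)$.

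Polynomials in $G'_j$ whose coefficients are bounded continuous functions of $\omega_j$ are dense in $L^2$. The pairs $(\theta_j,\operatorname{Cov}G'_j)$ lie in a compact set. So a fixed finite list of such polynomials approximates every $\psi(G'_j,\omega_j,\theta_j)$ to within $\epsilon$.

Subtract from each approximant its projection on the affine functions of $G'_j$. This change is small in mean square, because $\psi(G_j,\omega_j,\theta_j)$ is orthogonal to all affine functions of the Gaussian pair $(G_j,G'_j)$. The remaining polynomial has a Wick expansion
$$p_j(G'_j,\omega_j)=\sum_\nu a_j^\nu G(T^\nu_j)$$
in nonlinear products, with bounded coefficients.

By Lemma 5(i), $\mathbb E\|\psi(X')-p(X')\|^2$ is within $o(1)$ of its Gaussian value. By the same lemma, $p_j(X'_j,\omega_j)-\sum_\nu a^\nu_jI(T^\nu_j)$ tends to zero in $L^2$, uniformly in $j$. The transform of the last sum is flat by Lemma 4(ii). Its covariance is close to that of $G^+$ by Lemma 5(ii). All the errors vanish with $\epsilon$. ∎

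### A.3. Application to the iteration

Take $\omega_j=(\lambda(j),u_0(j))$ on the pixel side. We show by induction that, for $t\geq1$, the iterate $u_t$ is within $o(1)$ in probability of $\eta(f+\bar\lambda\zeta,s)$. Here $\zeta\rightsquigarrow\sqrt v\,\xi$, and $v,s$ come from the preceding step of the model. For $t=0$, the argument below applies with $\zeta=0$ and with $u_0$ in place of $\eta$.

The function $\psi=(\lambda f,\ \alpha\lambda\,\eta(f+\bar\lambda\zeta,s))$ meets the hypothesis of Lemma 6(b). Indeed, for circular Gaussian $\zeta$ the variable $\bar\lambda\zeta$ is independent of $\lambda$. Hence $\mathbb E\psi=0$ because $\mathbb E\lambda=0$, $\mathbb E\psi\zeta=0$ because $\mathbb E\lambda^2=0$, and $\mathbb E\psi\bar\zeta=0$ by (2). Therefore
$$(\Phi\Lambda f,\ \alpha\Phi\Lambda u_t)\rightsquigarrow(Z,P).$$

A direct computation gives $\mathbb E[|P|^2e^{-|Z|^2}]/q=\frac12-\frac q4$. Lemma 6(a) now shows that, in probability,
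$$\hat q-q\to0,\qquad\|f_t-\alpha u_t\|\to0,\qquad\|f_t-f\|^2-\tau_t\to0.$$

By Lemma 1, $q$ stays in a compact subset of $(0,1)$. By (15), we may replace $(\tilde Y,\hat q)$ by $(Y,q)$ in (3). Section 3.1 and Lemma 6(b) then show that $\Lambda(r-f)\rightsquigarrow G^+$, where $G^+$ has the covariance of $\Phi^{-1}W$. Since $W$ is stationary and circular, $G^+$ has independent circular entries with the variances (4).

By Lemma 6(a), the Fourier coefficients of $(\Im r)^2$ approach those of $v/2$ uniformly. Only boundedly many of the latter exceed $\vartheta/2$ in modulus. Hence $\mathcal S_\vartheta[(\Im r)^2]-s\to0$ uniformly, in probability. This completes the induction. ∎

## B. Proof of Theorem 3

We choose a random image, run the Bayesian analogue of (3), and show that no estimator does better.

Fix a small absolute constant $\epsilon$. Let $f(j)=\sqrt{1-\epsilon^2}+\epsilon X_j$, where the $X_j$ are independent with density proportional to $(11-x^2)_+^4$. They have variance one. The data are
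$$\tilde Y=|\Phi\Lambda f+\sqrt\nu\,\xi|,\qquad0<\nu\le\epsilon^2,$$
with independent noise.

We embed this problem in a two-parameter family. Each datum is retained independently with probability $\rho$, and each pixel is also observed through $\sqrt{2\beta}f(j)+N_j$. Let $\mathsf M_n(\rho,\beta)$ be the least value of $\mathbb E\|\hat f-f\|^2$. Let $n\,\mathcal I_n(\rho,\beta)$ be the mutual information between $f$ and the observations, given the mask. We shall bound $\liminf_n\mathsf M_n(1,0)$ from below, uniformly for small $\nu$.

### B.1. One pixel

Observe one pixel in real Gaussian noise of variance $1/(2\Gamma)$. Let $\mathcal V$ be its posterior variance, $m(\Gamma)=\mathbb E\mathcal V$, and $i(\Gamma)$ the mutual information. Then $i'=m$ and $m'=-2\,\mathbb E\mathcal V^2$ [21]. We claim that $J=1/m-2\Gamma$ satisfies
$$\epsilon^{-2}\le J\le C\epsilon^{-2},\qquad0\le\frac{\Gamma J'}J\le\min\Big\{1-c,\ \frac C{\epsilon^2\Gamma}\Big\},\tag{16}$$
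with absolute constants $c,C>0$.

By scaling it suffices to treat $X_j$. Write its density as $e^{-\varphi}$. Then $\varphi''>0$ and $\mathbb E\varphi''^2<\infty$. The Cramér–Rao and Brascamp–Lieb inequalities give
$$\big(2\Gamma+\mathbb E[\varphi''\mid\text{observation}]\big)^{-1}\le\mathcal V<(2\Gamma)^{-1}.$$
Hence $J\le\mathbb E\varphi''$, and $J'=2\operatorname{Var}(\mathcal V)/m^2$ is nonnegative and $O(\Gamma^{-2})$. Also $(\Gamma m)'=\mathbb E[\mathcal V(1-2\Gamma\mathcal V)]>0$, which means $\Gamma J'<J$. Since $J(0)=1$, compactness gives (16).

### B.2. The Bayesian iteration

Suppose $r=f+\xi/\sqrt\Gamma$. Let $\hat f$ be the posterior mean given $r$ and the side observation. Its error is $m=m(\Gamma+\beta)$. Put
$$u=\frac{\hat f-\Gamma m\,r}{1-\Gamma m}.$$
Integration by parts gives $\mathbb E\hat f\bar\xi=\sqrt\Gamma\,m$. It follows that $\mathbb Eu\bar\xi=0$, that $u$ is orthogonal to $f-u$, and that $\tau=\mathbb E|u-f|^2=m/(1-\Gamma m)$.

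In the frequency domain use $P+\sqrt\tau\,\hat\xi/(\rho\kappa_\nu)$. Here $\hat\xi$ is the conditional mean of $(Z-P)/\sqrt\tau$ given $P$ and the noisy datum, and is zero if the datum was discarded. Its mean square is $\rho\kappa_\nu$, where
$$\kappa_\nu=\frac\tau{\tau+\nu}\,\kappa(\gamma_\nu),\qquad\gamma_\nu=\frac{1-\tau}{\tau+\nu}.$$

Include the pixel values, the noises and the retention indicators among the site variables. Both steps then satisfy the hypothesis of Lemma 6(b), and all the Gaussian fields are white. Starting from $\Gamma=0$, the iteration follows the recursion
$$\frac1\tau=\Gamma+H(\Gamma),\qquad\Gamma_{\rm new}=\frac{\rho\kappa_\nu}{\tau(1-\rho\kappa_\nu)},\qquad H(\Gamma)=2\beta+J(\Gamma+\beta).\tag{17}$$

**Lemma 7.** *If $\epsilon$ is small enough, (17) converges to its unique fixed point, which depends smoothly on $(\rho,\beta)$. At $(\rho,\beta)=(1,0)$ the fixed point has $m\ge c_\epsilon>0$ for all small $\nu$.*

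*Proof.* The case $\rho=0$ is immediate. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in the other parameters. Put $x=1/\tau\ge\epsilon^{-2}$, and call $xF'(x)/F(x)$ the *elasticity* of a function $F$.

The standard asymptotics of $R$ show that $V\to\frac12$ at infinity. By (7), as $\gamma\to\infty$,
$$\gamma S'(\gamma)=\mathbb E[2\mu\ell(\mu)]\to\tfrac12,\qquad S\sim\tfrac12\log\gamma,\qquad\kappa\to\tfrac12,\qquad\gamma\kappa'\to0.$$
Regard $\Gamma_{\rm new}$ as a function $\Gamma(x)$. We have $1/\Gamma=(\tau+\nu)/(\rho\kappa(\gamma_\nu))-\tau$, whose derivative in $\tau$ is $(2+o(1))/\rho-1$. So $\Gamma(x)$ is increasing, is at most $1/\nu$, and has elasticity at most $1+o(1)$. The recursion is thus monotone and bounded, and it converges.

Its fixed points solve $L(x)=H(\Gamma(x))$, where $L=x-\Gamma(x)$. By (6),
$$L=\frac{2xD}{x+D},\qquad D=D_1+D_2,\qquad D_1=(1-\rho)x+\frac{\rho\nu x^2}{1+\nu x},\qquad D_2=\frac{\rho S(\gamma_\nu)}{2(1-\tau)}.$$
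Here $D\le L\le2D$. The elasticity of $L$ is a convex combination of $1$ and the elasticity of $D$. Moreover,
$$xD_1'\ge D_1,\qquad D_2\le\log x,\qquad xD_2'\ge\frac\rho{5(1+\nu x)}-o(1).$$
If $D_1\le1$, then $\rho\ge\frac12$ and $\nu x\le1$. Hence in all cases $xD'\ge\max\{D_1-1,\ (1+D_1)/30\}$.

At a fixed point $D\ge\epsilon^{-2}/2$, and there are two cases.

- If $\log x\le1/\epsilon$, then $L$ has elasticity at least $1-o(1)$. By (16), $H\circ\Gamma$ has elasticity at most $1-c+o(1)$.
- If $\log x>1/\epsilon$, then $L$ has elasticity at least $1/(30\log x)$. Here $\Gamma+\beta\ge x/3$, so by (16) $H\circ\Gamma$ has elasticity $O(x^{-1}\log^2x)$.

Thus $L-H\circ\Gamma$ has a positive derivative at each of its zeros. The zero is therefore unique, and it is smooth in the parameters by the implicit function theorem.

At $(1,0)$ we have $S(\gamma_\nu)/2\le L=J\le C\epsilon^{-2}$. Since $S\to\infty$, this bounds $\gamma_\nu$ independently of $\nu$. For small $\nu$, it follows that $\tau$ is bounded below. So is $m=\tau(1-\kappa_\nu)\ge\tau/2$. ∎

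### B.3. Optimality

Let $(\Gamma,\tau)$ be the fixed point, and put $m_*=m(\Gamma+\beta)$. Let $\iota(\tau)=I(Z;\tilde Y\mid P)$ be the conditional mutual information at one frequency in the Gaussian model.

Knowing $P$ amounts to observing $Z$ at signal-to-noise ratio $1/\tau-1$. The derivative of mutual information in that ratio is the mean-square error [21], and this gives $\iota'(\tau)=\kappa_\nu/\tau$. The fixed-point equations (17) therefore say that
$$\Psi=i(\Gamma+\beta)+\rho\,\iota(\tau)-\log(1+\Gamma\tau)$$
is stationary in $\Gamma$ and $\tau$. As a function of $(\rho,\beta)$ it satisfies
$$\Psi(0,0)=0,\qquad\partial_\rho\Psi=\iota(\tau),\qquad\partial_\beta\Psi=m_*.$$

The derivatives of $\mathcal I_n$ are asymptotically no larger. First, $\partial_\beta\mathcal I_n=\mathsf M_n$ by [21], and the iteration shows that $\limsup_n\mathsf M_n\le m_*$.

Second, $\partial_\rho\mathcal I_n$ is the average over $k$ of the information between $f$ and $\tilde Y(k)$, given all other observations. It is at most $\log(1+1/\nu)$.

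To bound it more precisely, let $z=\Phi\Lambda f$. Let $p=\Phi\Lambda u$ be the iterate after a fixed number of steps, with model error $\tilde\tau$. Let $\varphi(z,p)$ be the relative entropy of the law of $|z+\sqrt\nu\,\xi|$ with respect to that of $|p+\sqrt{\tilde\tau+\nu}\,\xi|$. This function is continuous, and it has at most quadratic growth by the data processing inequality.

When datum $k$ is discarded, $p(k)$ is a function of the other observations. The variational bound for mutual information therefore gives, for $0<\rho<1$,
$$\partial_\rho\mathcal I_n\le\frac1{1-\rho}\,\mathbb E\big\langle\mathbf 1_{\rm discarded}\,\varphi(z,p)\big\rangle\ \longrightarrow\ \iota(\tilde\tau).$$
The limit follows from Lemma 6(a). Uniform integrability holds because every step has linear growth. Letting the number of steps grow gives $\limsup_n\partial_\rho\mathcal I_n\le\iota(\tau)$.

Let $m_0=\liminf_n\mathsf M_n(1,0)$, and pass to a subsequence attaining it. Note that $\mathsf M_n(1,\beta)\le\mathsf M_n(1,0)$ and $\mathcal I_n(1,\beta)\ge i(\beta)$. Integrating from $(0,0)$ through $(1,0)$ to $(1,\beta_1)$, we obtain
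$$\int_0^{\beta_1}\big(m_*(1,\beta)-m_0\big)_+\,d\beta\le\Psi(1,\beta_1)-i(\beta_1)\le\frac{m(\beta_1)}\nu+\log\Big(1+\frac\tau\nu\Big).$$
The right side tends to zero as $\beta_1\to\infty$. By continuity, $m_0\ge m_*(1,0)\ge c_\epsilon$.

Given $\delta$, choose $\nu$ so small that the noise level is at most $\delta$ with probability tending to one. Clipping an estimator to $[\frac12,\frac32]$ does not increase its error, and it makes the squared error at most one. For large $n$, the squared error of any rule therefore exceeds $c_\epsilon/2$ with probability at least $c_\epsilon/3$.

Remove the noise on the rare event that its level exceeds $\delta$. Then fix an image for which the failure probability is at least its average. This proves the theorem. ∎
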